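# Finite memory of aggressively reweighted least-squares algorithms for linear diagonal networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In batched reweighted least squares, each batch is fitted once and discarded, and only a vector of weights is passed on. We ask how many batches these weights remember. For the aggressive reweighting rules, which include lin-RFM, FOCUSS and unsmoothed non-convex IRLS, the answer is an explicit constant. Suppose that the squared weight of a small coordinate is the $q$-th power of its current estimate, with $q>1$. For Gaussian covariates and sparse signals, the algorithm then has the resolution of marginal regression on
$$M_q=\frac{q^{q/(q-1)}}{q-1}$$
batches. For the rule $\tanh|uv|$, this is four batches. Entries above the corresponding threshold are learned in $\log_q\log(d/n)+O(1)$ iterations. Entries below it are never learned, under any ridge schedule and with unlimited data. In particular, the rule $\tanh|uv|$ has critical batch size $\frac12k\log(d/k)$ for noiseless signals with $k$ nonzero entries of equal magnitude. We also prove that tying weights in groups of size $b$ divides the critical batch size by exactly $b$, and we compute the memory of rules whose exponent changes over time.

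## 1 Introduction

A linear diagonal network represents a regression vector as a product $u\odot v$. One way to train it is to solve a ridge regression for $u$, recompute $v$ by a reweighting rule $\psi(u,v)$, and repeat. This scheme contains iteratively reweighted least squares (IRLS) [2, 3] and linear recursive feature machines (lin-RFM) [4].

Kaushik, Romberg and Muthukumar [1] studied the version in which every iteration receives $n$ fresh Gaussian samples in dimension $d$. They found the limiting law of the iterates when $d/n$ and the number of iterations are fixed. In their experiments a few iterations suffice, and aggressive rules such as $\psi=\tanh|uv|$ are among the best performers.

The supply of data in this model is unlimited. One might therefore expect every nonzero entry of the signal to be found eventually. However, all that survives of the old batches is the vector $v$. This raises three questions:

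- How many batches' worth of evidence do the weights accumulate?
- Which entries of the signal can be learned, and after how many iterations?
- How much is gained by tying weights together, or by changing the rule over time?

**Contributions:** We answer these questions for aggressive rules when $d/n\to\infty$, at any rate.

**(1)** We identify a sharp threshold $\theta_c$ on the magnitude of an entry. Apart from a negligible set, entries below $\theta_c$ are missed at all times and under all ridge schedules (Theorem 1). For each $\tau>\theta_c$, an explicit constant ridge parameter makes the algorithm return the signal hard-thresholded at $\tau$ (Theorem 2). The number of iterations needed is determined up to an additive constant.

**(2)** For very sparse noiseless signals, the same threshold decides whether the ridgeless algorithm converges exactly to the signal (Theorem 3).

**(3)** We extend these results to tied weights and time-varying exponents (Theorem 4). The memory is always the exponential of the Shannon entropy of the influence that the batches have on the log-weights.

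### 1.1 Related work

**Batched reweighting:** The closest work is [1], whose model and algorithms we use. Its theorems concern finitely many iterations at fixed $d/n$. Its comparisons between rules, including the gain from grouping, come from evaluating a recursion numerically. The phenomena below appear only after a diverging number of iterations, so we analyze the finite-dimensional algorithm directly. Zhu et al. [7] prove consistency of a safeguarded kernel variant with fresh batches of size polynomial in $d$. Karpel et al. [8] study a reweighted penalty for continual classification and bound its error floor up to constants. Neither work identifies a sharp critical batch size.

**IRLS on a fixed sample:** The rule $\psi=|uv|$ is the basic FOCUSS iteration [2]. Local superlinear convergence of non-convex IRLS is proved in [2, 3], and global linear convergence of smoothed $\ell_1$ IRLS in [5]. Cheng et al. [6] show that smoothed lin-RFM follows its population trajectory for all time when $n\gtrsim d$. These results reuse a single sample, so the question of memory does not arise in them.

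**Marginal regression:** Thresholding the correlations $X^\top y$ requires a sample size governed by the ratio of total signal energy to the smallest squared entry [9, 10]. The same ratio appears here, divided by the memory. Our computation of the memory distributes a large-deviation budget among the batches, an idea familiar from generalized random energy models [11].

## 2 Background and formulation

**Notation:** We write $\|\cdot\|$ for the Euclidean and operator norms. Limits are taken as $d\to\infty$, and "with high probability" means with probability tending to one. Positive constants $c,C$ may depend on fixed parameters, but not on $d$ or the iteration. The map $\mathrm{HT}_\tau$ sets to zero the entries of magnitude at most $\tau$.

**Formulation:** The signal $\theta^*\in\mathbb R^d$ is deterministic and has $k\ge1$ nonzero entries. At time $t=0,1,\dots$ we receive
$$y^{(t)}=\tfrac1{\sqrt d}X^{(t)}\theta^*+\sigma Z^{(t)},$$
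where all entries of all $X^{(t)}\in\mathbb R^{n\times d}$ and $Z^{(t)}\in\mathbb R^n$ are independent standard Gaussians. Starting from $v^{(0)}=\mathbf 1_d$, the algorithm computes
$$
\begin{aligned}
u^{(t+1)}&=\arg\min_u\ \frac1n\Big\|y^{(t)}-\frac1{\sqrt d}X^{(t)}(u\odot v^{(t)})\Big\|^2+\frac{\lambda_t}{d}\|u\|^2,\\
v^{(t+1)}&=\psi(u^{(t+1)},v^{(t)}).
\end{aligned}\tag{1}
$$
Its estimate is $\hat\theta^{(t)}=u^{(t+1)}\odot v^{(t)}$. A *ridge schedule* is any sequence $\lambda_t\ge0$ in which $\lambda_t$ may depend on the batches before time $t$. When $\lambda_t=0$, we take the minimum-norm solution. We set
$$\kappa=d/n,\qquad L=\log\kappa,\qquad \nu^2=\|\theta^*\|^2+d\sigma^2,\qquad s^2=\nu^2/n .$$
The number $s$ is the noise level per coordinate of marginal regression on one batch.

## 3 A precise characterization of the memory

Our first assumption puts the entries of the signal on the scale at which learning becomes possible.

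**Assumption 1.** We have $\kappa\to\infty$, $k=O(n/L)$, $\|\theta^*\|_\infty=O(1)$, and $s^2L\to\zeta^2\in(0,\infty)$.

This allows $n\sim\alpha k\log(d/k)$ for every fixed $\alpha>0$, with $k$ anywhere from $1$ to $o(d)$. It implies $n\gtrsim L$ and $\nu^2\asymp n/L\gtrsim k$.

**Assumption 2.** The rule is $\psi(u,v)=f(|uv|)^{q/2}$ with $q>1$. The function $f:[0,\infty)\to[0,\infty)$ is nondecreasing, $f(x)\le x$, and $f(x)/x\to1$ as $x\downarrow0$.

Define the *memory* and the *threshold* by
$$M_q=\frac{q^{q/(q-1)}}{q-1},\qquad \theta_c=\zeta\sqrt{2/M_q}.\tag{2}$$
To see the reason for the name, pool $m$ batches and run marginal regression. The largest $n$ spurious coefficients lie above a level of about $s\sqrt{2L/m}$. This level tends to $\theta_c$ when $m=M_q$.

| Algorithm | $\psi(u,v)$ | $q$ | $M_q$ |
|---|---|---|---|
| lin-RFM as simulated in [1] | $\tanh\lvert uv\rvert$ | $2$ | $4$ |
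| FOCUSS | $\lvert uv\rvert$ | $2$ | $4$ |
| Unsmoothed IRLS for $\ell_{1/2}$ | $\lvert uv\rvert^{3/4}$ | $3/2$ | $27/4$ |
| Unsmoothed IRLS for $\ell_{2/3}$ | $\lvert uv\rvert^{2/3}$ | $4/3$ | $256/27$ |

The following theorems hold under Assumptions 1 and 2, for any fixed $\varepsilon>0$ and $p\in\{1,2\}$. Their proofs are in Appendix A.

**Theorem 1 (What is never learned).** *There are $c,C>0$ such that, for any ridge schedule, with high probability all but $n\kappa^{-c}$ coordinates $j$ satisfy the following.*

1. *If $0<|\theta_j^*|\le\theta_c-\varepsilon$, then $\sup_{t\ge0}|\hat\theta^{(t)}_j|\le1/L$ and $\lim_{t\to\infty}\hat\theta_j^{(t)}=0$.*
2. *Whatever the value of $\theta_j^*$, we have $|\hat\theta_j^{(t)}|\le1/L$ for $t\le\log_qL-C$.*

*In particular, with high probability,*
$$\inf_{t\ge0}\|\hat\theta^{(t)}-\theta^*\|_p^p\ \ge\sum_{j:\,|\theta_j^*|\le\theta_c-\varepsilon}|\theta_j^*|^p-o(\nu^2).$$

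**Theorem 2 (What is learned).** *Fix $\tau>\theta_c$ and let $\lambda_t\equiv\tau^q\kappa^{1-q}$. There is $C>0$ such that, for any $T$ with $\log_qL+C\le T=O(\log L)$, with high probability,*
$$\|\hat\theta^{(T)}-\mathrm{HT}_\tau(\theta^*)\|_p^p\ \le\sum_{j:\,||\theta_j^*|-\tau|<\varepsilon}|\theta_j^*|^p+o(\nu^2).$$

Together these theorems determine the best error available from tuning and early stopping. Suppose that $k\asymp n/L$ and that the empirical law of the nonzero entries converges to that of $\Theta$, where $\mathbb P(|\Theta|=\theta_c)=0$. Then the optimal limiting value of $k^{-1}\|\hat\theta-\theta^*\|_p^p$ is
$$\mathbb E\big[|\Theta|^p\,\mathbf 1\{|\Theta|<\theta_c\}\big].$$
For very sparse noiseless signals, the threshold is reached without tuning.

**Theorem 3 (Exact recovery).** *Let $\sigma=0$, $\lambda_t\equiv0$ and $\log n=o(\log d)$. With high probability:*

1. *If every nonzero entry has magnitude at least $\theta_c+\varepsilon$, then $\|\hat\theta^{(t)}-\theta^*\|\le d\exp(-cq^t)$ for all $t\ge\log_qL+C$.*
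2. *If some nonzero entry has magnitude at most $\theta_c-\varepsilon$, then $\hat\theta^{(t)}$ does not converge to $\theta^*$.*

We describe the mechanism informally. In the early iterations, batch $r$ supplies an observation $g_j^{(r)}\approx\theta_j^*+sG$ of each coordinate, with $G$ standard Gaussian. The weights rank the coordinates by
$$\prod_{r\ge0}|g_j^{(r)}|^{\pi_r},\qquad \pi_r=(1-1/q)\,q^{-r}.$$
Thus the *oldest* batches matter most. A signal coordinate has score close to $|\theta_j^*|$. The best $n$ null coordinates can afford deviations with $\sum_r(g_j^{(r)})^2\approx2s^2L$. The most profitable allocation is $(g_j^{(r)})^2=2s^2L\pi_r$, which gives the score $s\sqrt{2L}\,e^{-H(\pi)/2}$. Here $H$ is the Shannon entropy, and $e^{H(\pi)}=M_q$.

This approximation fails once coordinates begin to be fitted. The residual then shrinks, and one could hope that the smaller entries would emerge next. The proof of Theorem 1 rules this out by comparing small signal coordinates with a large set of null coordinates at all later times.

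### 3.1 Application to sparse linear regression

**Corollary 1.** *Let $\theta^*$ have $k=o(d)$ nonzero entries, all equal to $\pm1$. Let $d\sigma^2=\sigma_0^2k$ and $n\sim\alpha k\log(d/k)$, with $\sigma_0\ge0$ and $\alpha>0$ fixed. Put $\alpha_c=2(1+\sigma_0^2)/M_q$.*

1. *If $\alpha<\alpha_c$, then $\inf_tk^{-1}\|\hat\theta^{(t)}-\theta^*\|_p^p\ge1-o(1)$ with high probability, for every ridge schedule.*
2. *If $\alpha>\alpha_c$, then a constant ridge parameter gives $k^{-1}\|\hat\theta^{(T)}-\theta^*\|_p^p\to0$ in probability, with $T=\log_q\log(d/k)+O(1)$.*

Indeed, $L\sim\log(d/k)$ and $\theta_c^2=\alpha_c/\alpha$. The first part follows from Theorem 1, and the second from Theorem 2 with $\theta_c<\tau<1$.

Without noise, the critical batch size of $\tanh|uv|$ is therefore $\frac12k\log(d/k)$. This is a quarter of the $2k\log(d/k)$ samples used by basis pursuit [12]. The comparison is per batch, and the total $nT$ is larger.

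Equal magnitudes, as in the experiments of [1], are the most favorable case. In the setting of Theorem 3, the critical batch size is
$$\frac{2}{M_q}\cdot\frac{\|\theta^*\|^2}{\min_{j:\theta_j^*\ne0}|\theta_j^*|^2}\,\log d .$$
For example, take two nonzero entries, equal to $1$ and $3$, and $n\sim4.5\log d$. Basis pursuit recovers this signal from one batch. A rule with $q=2$ has critical batch size $5\log d$, so it fails on an infinite stream of such batches.

## 4 Grouped and scheduled reweighting

We now partition the coordinates into blocks of fixed size $b$ and write $|x|_B=\frac1b\sum_{j\in B}|x_j|$. We also allow a fixed sequence of exponents $q_t\ge1$ that is eventually equal to some $q>1$. With $f$ as in Assumption 2, the rule at time $t$ is
$$\psi_t(u_B,v_B)=\Big(\frac1b\sum_{j\in B}f(|u_jv_j|)\Big)^{q_t/2}\mathbf 1_b.\tag{3}$$
Define a probability distribution $\pi$ on $r=0,1,\dots$ and the associated constants by
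$$\pi_r\propto\frac1{q_0\cdots q_{r-1}},\qquad H=-\sum_r\pi_r\log\pi_r,\qquad M=e^H,\qquad\theta_c=\zeta\sqrt{\frac2{bM}}.\tag{4}$$
For $b=1$ and $q_t\equiv q$, this reduces to (2).

**Theorem 4.** *Under Assumption 1, Theorems 1–3 hold for the rule (3) with $\theta_c$ given by (4). Wherever the magnitude of $\theta_j^*$ is compared with $0$, $\theta_c$ or $\tau$, including in $\mathrm{HT}_\tau$, it is replaced by $|\theta^*|_B$ for the block $B\ni j$. In Theorem 2, the ridge parameters are $\lambda_{t+1}=\tau^{q_t}\kappa^{1-q_t}$ and $\lambda_0=\lambda_1$.*

**Tied weights:** Suppose that the support in Corollary 1 is a union of blocks. The group-aware rule of [1] is (3) with $f=\tanh$ and $q_t\equiv2$. Its critical batch size is
$$\frac{1+\sigma_0^2}{2}\cdot\frac kb\,\log\frac dk,$$
and that of the group-blind rule is exactly $b$ times larger. Between these two sizes, the relative error of the tuned group-aware rule tends to zero. The group-blind rule asymptotically never improves on the zero estimator.

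**Delayed aggression:** Suppose that we take $m$ steps with the classical IRLS exponent $q_t=1$ and then switch to $q=2$. Formula (4) gives
$$M=(m+2)\,4^{1/(m+2)}.$$
Each preliminary step adds about one batch of memory.

## 5 Conclusion

Aggressive reweighting ranks the coordinates using a bounded effective number of batches, and later data do not rescue a coordinate that ranks too low. This accounts for both the speed of these algorithms and their failure on small entries. Our results are asymptotic in $\log(d/n)$, and we do not claim numerical accuracy at moderate $d/n$. They do not cover smoothed rules with a positive floor on the weights, or rules that depend on $u$ alone. It would be interesting to know how large a floor is needed to let a missed coordinate return.

## A Proof of main results

We prove Theorems 1–3 directly for the rule (3), which also proves Theorem 4. Throughout, $d$ is sufficiently large.

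### A.1 Notation and background

A block is *active* if $\theta_B^*\ne0$ and *null* otherwise. The union of the active blocks is $S$, so $|S|\le bk=O(\nu^2)=O(n/L)$. We omit the time index when discussing a single step, and we compute probabilities for that step conditionally on the earlier batches.

Let $x_j$ be the columns of $X$, and let $Y=\sqrt d\,y\sim\mathcal N(0,\nu^2I_n)$. Then $\|Y\|/(ns)$ has the law of $\chi_n/\sqrt n$. Let $W=\operatorname{diag}(v_j^2)$, and let $W_B$ be its common value on $B$. With $A=XWX^\top+n\lambda I$ and $z=A^{-1}Y$, one step reads
$$\hat\theta_j=W_j\,x_j^\top z,\qquad W_B^{(t+1)}=\Big(\frac1b\sum_{j\in B}f(|\hat\theta_j|)\Big)^{q_t}.\tag{5}$$
Set $D_j=(A-W_jx_jx_j^\top)^{-1}$. The Sherman–Morrison formula gives
$$\hat\theta_j=\frac{x_j^\top D_jY}{W_j^{-1}+x_j^\top D_jx_j},\qquad z=D_jY-\hat\theta_jD_jx_j,\qquad A^{-1}x_j=\frac{D_jx_j}{1+W_jx_j^\top D_jx_j}.\tag{6}$$
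The first numerator is almost surely a nonzero polynomial in $x_j$. By induction, all weights are almost surely positive and all these inverses exist. Assumption 2 also gives $f(x)\ge cx$ on $[0,1]$.

Let $N_0=0$ and $N_{t+1}=q_t(N_t+1)$. For $r<t$, put
$$\pi_{r,t}=\frac{q_r\cdots q_{t-1}}{N_t}=\frac{\pi_r}{\pi_0+\dots+\pi_{t-1}},$$
and let $H_t$ be the entropy of this distribution. We have $\pi_r\asymp q^{-r}$, $H_t\to H$, and $1\le N_t\asymp q^t$ for $t\ge1$.

We use four standard facts about Gaussian matrices.

**(F1)** For fixed $w_j\in[0,\bar w]$ with sum $\Sigma$, with probability at least $1-2e^{-n}$,
$$\Big\|\sum_jw_j(x_jx_j^\top-I)\Big\|\le C\big(\sqrt{n\bar w\Sigma}+n\bar w\big).$$
This is Bernstein's inequality applied on a net of the sphere [13].

**(F2)** An $n\times m$ standard Gaussian matrix $G$ satisfies $\mathbb P(\|G\|>\sqrt n+\sqrt m+x)\le e^{-x^2/2}$. Hence, with probability $1-O(e^{-cn})$, we have $\|X_S\|\le3\sqrt n$, and every submatrix of $X$ with at most $n$ columns has squared norm at most $CnL$. The second claim uses a union bound over at most $(e\kappa)^n$ sets.

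**(F3)** For the same $G$, we have $\mathbb E\operatorname{tr}(GG^\top)^{-1}=n/(m-n-1)$ if $m\ge n+2$, and $\mathbb E\|(GG^\top)^{-1}\|\le C/n$ if $m=4n$ [14, Section 10].

**(F4)** For fixed $0\preceq\Lambda\preceq I$ with $\operatorname{tr}\Lambda\le n$, we have $\mathbb E\|\Lambda^{1/2}(X^\top X/n-I)\Lambda^{1/2}\|\le C\sqrt{\operatorname{tr}\Lambda/n}$ [15].

### A.2 Proof of Theorems 1–4

The proofs of Theorems 1 and 3 start from Lemma 1 in Appendix B, which describes the weights at a time $t_0=\log_qL+O(1)$. Note that $N_{t_0}\asymp L$ and that $q_t=q$ for $t\ge t_0$. Fix a constant $\mu>6q/(q-1)$.

**Proof of Theorem 1.** Part 2 is Lemma 1(d). For part 1, we may assume $\varepsilon<\theta_c$.

**Step 1: An initial gap.** Apply Lemma 1 with $\varepsilon/3$, and condition on the first $t_0$ batches. Let $I_{t_0}$ consist of the non-exceptional active blocks with $|\theta^*|_B\le\theta_c-\varepsilon$. Let $J_{t_0}$ consist of $8n$ null blocks from Lemma 1(c). We will shrink these sets over time. Put
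$$h_t=\min_{B\in J_t}W_B^{(t)},\qquad\rho_t=\max_{B\in I_t}W_B^{(t)}/h_t,$$
where an empty maximum is zero. The scores of the two sets are separated by $\varepsilon/3$, so $\rho_{t_0}\le\kappa^{-c_1}$ for some $c_1>0$.

Let $K_t=\kappa^{c_1/(4\mu)}(t+1)^2$. Then $K_{t_0}^\mu\rho_{t_0}\le1$ and $\sum_tK_t^{-1}\le2\kappa^{-c_1/(4\mu)}$.

**Step 2: One later iteration.** Suppose that $|J_t|\ge4n$, and write $K=K_t$ and $h=h_t$. Choose one representative column from each block of $J_t$. By (F2), (F3) and Markov's inequality, the bounds
$$\|X_S\|^2\le Kn,\qquad\|Y\|\le Kn,\qquad\|A^{-1}\|\le K/(hn)\tag{7}$$
fail with probability at most $C/K$. They imply $h\|z\|\le K^2$.

Let $j$ be a representative. Applying (F3) to the other representatives gives $\mathbb E\operatorname{tr}D_j\le1/h$. The column $x_j$ is independent of $(D_j,Y)$. Therefore $x_j^\top D_jx_j$ and $\|D_jx_j\|$ have means at most $1/h$, and $x_j^\top D_jY/\|D_jY\|$ is standard Gaussian. Keep the block of $j$ in $J_{t+1}$ if
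$$h\,x_j^\top D_jx_j\le K,\qquad h\|D_jx_j\|\le K,\qquad|x_j^\top D_jY|\ge\|D_jY\|/K .$$
Each block is discarded with probability at most $3/K$.

For a retained block, the first identity in (6) gives $h\|D_jY\|\le2K^2|\hat\theta_j|$. The second then gives
$$|\hat\theta_j|\ge h\|z\|/(3K^2).$$
Under (7), the right side is at most $1$. By (5) and the monotonicity of $f$,
$$h_{t+1}\ge\big(c\,h\|z\|/K^2\big)^q.\tag{8}$$

Keep a block of $I_t$ if all its columns satisfy $|x_j^\top z|\le K\|z\|$. By (7), at most $n/K$ blocks are discarded. On the retained blocks,
$$|\hat\theta_j|\le\rho_tK\,h\|z\|\le K^3\rho_t.\tag{9}$$
Combining (8), the first inequality in (9), and $f(x)\le x$, we obtain $\rho_{t+1}\le(CK_t^3\rho_t)^q$.

**Step 3: All later iterations.** Run this construction until (7) fails or $|J_t|<4n$. The expected total number of discarded null blocks is at most $24n\sum_tK_t^{-1}$. By Markov's inequality and a union bound, the construction stops with probability at most $C\sum_tK_t^{-1}=o(1)$.

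Suppose that it never stops. Lemma 2 then gives $\rho_t\le K_t^{-\mu}$ for all $t\ge t_0$. At most $n\sum_tK_t^{-1}$ blocks ever leave $I_t$. On the remaining blocks, (9) gives $|\hat\theta_j^{(t)}|\le1/K_t$, which is at most $1/L$ and tends to zero with $t$. Lemma 1(d) covers $t<t_0$.

The error bound follows because the entries of $\theta^*$ are bounded and $|S|/L+n\kappa^{-c}=o(\nu^2)$. ∎

**Proof of Theorem 2.** For $t\ge1$, define $\omega_j=W_j/\lambda_t$ and $a_j=\omega_j/(1+\omega_j)$. For $t=0$, set $\omega_j=a_j=1/\kappa$. Let $\Lambda_t=\operatorname{diag}(a^{(t)})$. Our choice of ridge parameters turns (5) into
$$\kappa\omega_B^{(t+1)}=\Big(\frac{\kappa}{\tau b}\sum_{j\in B}f(|\hat\theta_j^{(t)}|)\Big)^{q_t}.\tag{10}$$

**Step 1: The null blocks have little total weight.** Choose $\delta>0$ with $(1+\delta)^3\theta_c^2<\tau^2$. For a null block $B$, let $D_B=(A-W_BX_BX_B^\top)^{-1}$. Then
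$$\hat\theta_B=W_B(I+W_BX_B^\top D_BX_B)^{-1}X_B^\top D_BY .$$
Thus $\|\hat\theta_B\|\le W_B\|D_BY\|\chi_{B,t}$, where $\chi_{B,t}=\|X_B^\top D_BY\|/\|D_BY\|$. Given the past, this variable has the chi distribution with $b$ degrees of freedom. For fixed $B$, these variables are therefore independent over time.

For $t\ge1$, we have $W_B\|D_B\|\le\omega_B/n$. For $t=0$, the same bound holds up to a factor $1+o(1)$, for all $B$ at once, by (F1) and (F2). Also, $\|Y\|\le(1+\delta/2)ns$ for all $t\le T$ with high probability. On these events, (10) yields
$$\kappa\omega_B^{(t)}\le\Omega_{B,t}:=\prod_{r<t}(\beta\chi_{B,r})^{N_t\pi_{r,t}},\qquad\beta=\frac{(1+\delta)s}{\tau\sqrt b}.$$

Maximizing $x^me^{-x^2/(2+2\delta)}$ over $x$ shows that $\mathbb E\chi_{B,r}^m\le C((1+\delta)m/e)^{m/2}$ for every $m>0$, with $C$ independent of $m$. Take $m=\min(N_t,2L)$. By independence,
$$\mathbb E\min(\kappa,\Omega_{B,t})\le\kappa^{1-m/N_t}\,\mathbb E\,\Omega_{B,t}^{m/N_t}\le\kappa^{1-m/N_t}\,C^t\Big(\frac{\gamma_tm}{2eL}\Big)^{m/2},\tag{11}$$
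where $\gamma_t=2L\beta^2(1+\delta)e^{-H_t}$. The numbers $\gamma_t$ are bounded. By (4) and the choice of $\delta$, they are at most some $\gamma<1$ once $t$ exceeds a constant. There are two cases.

- If $N_t\ge2L$, then (11) is at most $C^t\gamma^L\le\kappa^{-c}$, because $t=O(\log L)$.
- If $1\le N_t<2L$, then (11) is at most $C^t(\gamma_t/e)^{N_t/2}(N_t/2L)^{1/2}$. This is $O(L^{-1/2})$ uniformly in $t$, because $N_t\asymp q^t$.

Now use $a_j\le\min(\kappa,\Omega_{B,t})/\kappa$ on null blocks and $a_j\le1$ on $S$. Take the constant in the theorem large enough that $N_T\ge2L$. Markov's inequality gives, with high probability,
$$\operatorname{tr}\Lambda_t\le nL^{-1/3}\quad(1\le t\le T),\qquad\operatorname{tr}\Lambda_T\le C\nu^2.\tag{12}$$

**Step 2: Each regression is nearly diagonal.** Fix $t\ge1$, and condition on a past for which $\operatorname{tr}\Lambda\le nL^{-1/3}$. Put $\Delta=X^\top X/n-I$. The normal equations give
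$$(\Lambda^{-1}+\Delta)(\hat\theta-\Lambda\theta^*)=\eta,\qquad \eta:=\tfrac1nX^\top(Y-X\Lambda\theta^*)-(I-\Lambda)\theta^*.$$
Each $\eta_j$ is a centered average of $n$ independent products of Gaussians, and $\mathbb E\eta_j^2\le2s^2$. Define
$$w=\Lambda^{-1/2}(\hat\theta-\Lambda\theta^*),\qquad\xi=\Lambda^{-1}\hat\theta-\theta^*=\eta-\Delta\Lambda^{1/2}w .$$

By (F2) and (F4), except with probability $O(L^{-1/6})$, we have $\|X_S\|\le3\sqrt n$ and $\|\Lambda^{1/2}\Delta\Lambda^{1/2}\|\le1/2$. In that case $\|X\Lambda^{1/2}\|^2\le2n$, and
$$\|w\|\le2\|\Lambda^{1/2}\eta\|,\qquad\|\xi_S\|\le\|\eta_S\|+C\|w\|.$$
We have $\mathbb E\|\Lambda^{1/2}\eta\|^2\le2\nu^2L^{-1/3}$ and $\mathbb E\|\eta_S\|^2\le C\nu^2/L$. Hence, except with probability $O(L^{-1/6})$,
$$\|w\|^2+\|\xi_S\|^2\le C\nu^2L^{-1/6}.\tag{13}$$

The bound on $\xi_S$ also holds at $t=0$, where $\xi=\kappa\hat\theta-\theta^*$. Indeed, (F1) gives $\|A/d-I\|\le C\kappa^{-1/2}$. So $\xi_S$ is within $C\nu\kappa^{-1/2}$ of $(X^\top Y/n-\theta^*)_S$, whose mean squared norm is at most $C\nu^2/L$.

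Since $T=O(\log L)$, these bounds hold at all times $t\le T$ with high probability. Call an active block *regular* if $\|\xi_B^{(t)}\|\le\varepsilon/2$ for all $t\le T$. By (13), only $o(\nu^2)$ active blocks are not regular.

**Step 3: The regular blocks are thresholded.** Recall that $\hat\theta_B=a_B(\theta_B^*+\xi_B)$. Let $B$ be regular. If $|\theta^*|_B\le\tau-\varepsilon$, then (10) gives $\kappa\omega_B^{(t+1)}\le(\kappa\omega_B^{(t)})^{q_t}$. Hence $a_B^{(T)}\le1/\kappa$.

Suppose instead that $|\theta^*|_B\ge\tau+\varepsilon$. For any $c_2\in(0,1)$, we have $a_B\ge\min(\omega_B,c_2)/(1+c_2)$. Choose $c_2$ small, and use the monotonicity of $f$ and its behavior at zero. This gives
$$\kappa\omega_B^{(t+1)}\ge\big(\phi\,\kappa\min(\omega_B^{(t)},c_2)\big)^{q_t},\qquad\phi=1+\frac\varepsilon{4\tau}.$$
By induction, $\kappa\omega_B^{(t)}\ge\min(\phi^{N_t},c_2\kappa)$. Take the constant in the theorem large enough that $\phi^{N_{T-1}}\ge\kappa$. One more step gives $\kappa\omega_B^{(T)}\ge(c_2\kappa)^q$, so $a_B^{(T)}\to1$ uniformly over these blocks.

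On every block, each entry of $\Lambda_T\theta^*-\mathrm{HT}_\tau(\theta^*)$ has magnitude at most $|\theta_j^*|$. The claimed bound therefore holds for $\Lambda_T\theta^*$ in place of $\hat\theta^{(T)}$. The difference between these two vectors is $\Lambda_T^{1/2}w$. By (12) and (13), its $\ell_2$ norm is $o(\nu)$, and its $\ell_1$ norm is at most $(\operatorname{tr}\Lambda_T)^{1/2}\|w\|=o(\nu^2)$. ∎

**Proof of Theorem 3.** Here $n=\kappa^{o(1)}$, so every set of size at most $n\kappa^{-c}$ is empty. Part 2 thus follows from Theorem 1. For part 1, put
$$h_t=\min_{B\text{ active}}W_B^{(t)},\qquad\rho_t=\max_{B\text{ null}}W_B^{(t)}/h_t,\qquad K_t=n^2(t+1)^2 .$$
Lemma 1(a, b), applied with $\varepsilon/3$, gives $K_{t_0}^\mu\rho_{t_0}\le\kappa^{-c}$.

Consider a step $t\ge t_0$, and write $K=K_t$ and $h=h_t$. For $j$ with $\theta_j^*\ne0$, let $G_j$ be the component of $x_j$ along a top unit eigenvector of $D_j$. It is standard Gaussian. Conditionally on everything else, $x_j^\top D_jY$ is a quadratic polynomial in $G_j$ with leading coefficient $\theta_j^*\|D_j\|$. With probability at least $1-3/K$, the variable $G_j$ is at distance at least $1/K$ from zero and from both roots. Then
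$$|G_j|\ge1/K,\qquad|x_j^\top D_jY|\ge|\theta_j^*|\,\|D_j\|/K^2.\tag{14}$$
We also require $\max_{j\le d}\|x_j\|^2\le K$ and $\|(X_S^\top X_S)^{-1}\|\le K$. Since $n\gtrsim\log d$, facts (F2) and (F3) show that all these requirements together fail with probability at most $Cn/K_t$. The sum over $t$ is $o(1)$, so we may assume that they always hold.

We have $\|D_jx_j\|^2\le\|D_j\|\,x_j^\top D_jx_j\le(x_j^\top D_jx_j)^2/G_j^2$. The last identity in (6) therefore gives $\|A^{-1}x_j\|\le K/h$. Since $Y=\sum_j\theta_j^*x_j$ and $\|\theta^*\|_1\le K$,
$$h\|z\|\le K^2,\qquad\|Y\|\le K^2,\qquad\|D_j\|\ge\|A^{-1}\|\ge\|z\|/K^2 .$$
Every active block contains a coordinate with $|\theta_j^*|\ge\theta_c$. For this coordinate, (6) and (14) give
$$|\hat\theta_j|\ge\frac{\theta_c\|D_j\|/K^2}{h^{-1}+K\|D_j\|}\ge\frac{\theta_c}{2K^3}\min(1,h\|D_j\|)\ge\frac{\theta_c\,h\|z\|}{2K^5}.$$
The last expression is at most $1$. On null blocks, $|\hat\theta_j|\le\rho_tKh\|z\|\le K^3\rho_t$. By (5), it follows that $\rho_{t+1}\le(CK_t^6\rho_t)^q$. Lemma 2 and $q^{t_0}\asymp L$ now give $K_t^\mu\rho_t\le\exp(-cq^t)$.

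Finally, $\|\hat\theta_{S^c}\|_1\le dK^3\rho_t$, and interpolation gives $X_S(\hat\theta_S-\theta_S^*)=-X_{S^c}\hat\theta_{S^c}$. Therefore
$$\|\hat\theta^{(t)}-\theta^*\|\le2dK_t^4\rho_t\le d\exp(-cq^t).\qquad∎$$

## B Technical lemmas

**Lemma 1 (The early ranking).** *Fix $\varepsilon>0$. There are $c_0,c>0$ such that the following holds with high probability, for any ridge schedule. Let $t_0=\max\{t:N_t\le c_0L\}$. The first $t_0$ batches determine a number $\Gamma>0$ and a set $\mathcal X$ of at most $n\kappa^{-c}$ exceptional blocks such that, with scores $U_B=(W_B^{(t_0)}/\Gamma)^{1/N_{t_0}}$:*

*(a) $|U_B-|\theta^*|_B|\le\varepsilon$ for all active $B\notin\mathcal X$;*

*(b) $U_B\le\theta_c+\varepsilon$ for all null $B\notin\mathcal X$;*

*(c) $U_B\ge\theta_c-\varepsilon$ for at least $8n$ null blocks;*

*(d) $|\hat\theta_j^{(t)}|\le1/L$ for all $t<t_0$ and $j\in B\notin\mathcal X$.*

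**Proof.** Fix $\delta\in(0,1/2)$ with $\delta\max(1,\theta_c)<\varepsilon/2$. Define
$$g_j^{(t)}=s\,x_j^\top z/\|z\|,\qquad\tilde g_j^{(t)}=s\,x_j^\top Y/\|Y\|.$$
The weights are determined by $g$, while $\tilde g$ has an explicit law. We will show that the two are close.

**Step 1: The ideal variables.** On null blocks, the $\tilde g_j^{(t)}$ are independent $\mathcal N(0,s^2)$ variables, over both $j$ and $t$. For any $j$, the law of $\tilde g_j$ given $Y$ is Gaussian, with mean $\theta_j^*\|Y\|/(ns)$ and variance at most $s^2$. Since $n\gtrsim L$ and $s^2\asymp1/L$, there is a constant $R\ge\theta_c$ such that
$$\mathbb P(|\tilde g_j-\theta_j^*|>\delta)\le\kappa^{-c},\qquad\mathbb P(|\tilde g_j|>R)\le\kappa^{-3}.\tag{15}$$
Define $c_0$ by $c_0\log(4(R+1)/\theta_c)=\delta/2$. Then $t_0=\log_qL+O(1)$. With high probability, at most $n/\kappa$ pairs $(j,t)$ with $t<t_0$ have $|\tilde g_j^{(t)}|>R$.

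Let $\ell_r=(1-\delta)s\sqrt{2L\pi_r/b}$. Call a null block a *leader* if $|\tilde g_j^{(r)}|\ge\ell_r$ for all its coordinates and all $r<t_0$. A standard Gaussian satisfies $\mathbb P(|G|\ge x)\ge ce^{-x^2/2}/(1+x)$. Hence each null block is independently a leader with probability at least
$$\kappa^{-(1-\delta)^2}e^{-O(\log^2L)}\ge\kappa^{-1+3\delta/2-o(1)}.$$
With high probability, there are at least $2n\kappa^\delta$ leaders.

For $r<t_0$, we have $\ell_r\gtrsim L^{-1/2}$. Since $\pi_r$ is nonincreasing, $\sum_{r<t}\pi_{r,t}\log\pi_r\ge-H$. Thus, for all $1\le t\le t_0$,
$$\prod_{r<t}(\ell_r-1/L)^{\pi_{r,t}}\ge(1-\delta)\theta_c-o(1).\tag{16}$$

**Step 2: The actual variables.** Let $\mathcal X_t$ be the set of blocks containing a coordinate that violates one of
$$|\tilde g_j^{(r)}|\le R,\qquad|g_j^{(r)}-\tilde g_j^{(r)}|\le1/L,\qquad|\hat\theta_j^{(r)}|\le1/L\tag{17}$$
at some time $r<t$. This set is determined by the past. Put $\Gamma_0=1$ and $\Gamma_{t+1}=(\Gamma_t\|z^{(t)}\|/s)^{q_t}$. Iterating (5) gives, for $t\ge1$ and $B\notin\mathcal X_t$,
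$$\big(W_B^{(t)}/\Gamma_t\big)^{1/N_t}=(1-o(1))\prod_{r<t}|g^{(r)}|_B^{\pi_{r,t}}.\tag{18}$$
The factor $1-o(1)$ lies between $\inf_{0<x\le1/L}f(x)/x$ and $1$. In particular, all weights outside $\mathcal X_t$ are at most $\bar w=\Gamma_t(R+1)^{N_t}$, and this also holds at $t=0$. Let $\Sigma$ be the sum of these weights over coordinates.

Let $P$ be the orthogonal projection onto the span of the columns belonging to $\mathcal X_t$. The rest of $Y$ is independent of these columns, so
$$\mathbb E\|PY\|^2\le n\|\theta^*_{\mathcal X_t}\|^2+\nu^2b|\mathcal X_t|\le Cn|\mathcal X_t|.$$
At each time $t<t_0$, the following hold except with conditional probability $O(1/L)$:

- (F1), for the weights outside $\mathcal X_t$;
- the submatrix bound in (F2);
- $ns/2\le\|Y\|\le2ns$;
- $\|PY\|^2\le CLn|\mathcal X_t|$.

Since $t_0/L\to0$, we may assume that these events and those of Step 1 all hold. The rest of this step is deterministic.

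Suppose that $|\mathcal X_t|\le n\kappa^{-\delta/4}$. At least $n\kappa^\delta$ leaders lie outside $\mathcal X_t$. By (16) and (18), each has weight at least $\Gamma_t(\theta_c/4)^{N_t}$. The choice of $c_0$ gives
$$n\bar w/\Sigma\le\kappa^{-\delta/2}.\tag{19}$$
Put $\Sigma_\lambda=\Sigma+n\lambda_t$ and $Y_1=X_{\mathcal X_t}W_{\mathcal X_t}X_{\mathcal X_t}^\top z$. By (F1) and (19), the equation $Az=Y$ takes the form
$$\Sigma_\lambda(I+\Delta)z+Y_1=Y,\qquad\|\Delta\|\le C\kappa^{-\delta/4}.$$

We have $\langle z,Y_1\rangle\ge0$ and $PY_1=Y_1$. Taking the inner product of this equation with $z$ gives $\Sigma_\lambda\|z\|\le2\|Y\|$. Taking the inner product with $Y_1$ gives $\|Y_1\|\le\|PY\|+2\|\Delta\|\|Y\|$. Hence $\|\Sigma_\lambda z-Y\|\le\|PY\|+4\|\Delta\|\|Y\|$. Since $\|Y\|^2\gtrsim n^2/L$,
$$\vartheta^2:=\Big\|\frac z{\|z\|}-\frac Y{\|Y\|}\Big\|^2\le C\big(L^2|\mathcal X_t|/n+\kappa^{-\delta/2}\big).$$

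Consider any $m\le n$ coordinates that violate the second condition of (17) at time $t$. By (F2), $m/L^2\le Cs^2\vartheta^2nL$, and so $m\le CL^2\vartheta^2n$. This bound is $o(n)$, so it also bounds the total number of such coordinates.

A coordinate outside $\mathcal X_t$ that satisfies the first two conditions also satisfies the third. Indeed, by (19),
$$|\hat\theta_j|\le\bar w\,\|z\|\,(R+1)/s\le Cn\bar w/\Sigma\le1/L .$$
We conclude that $|\mathcal X_{t+1}|\le CL^4(|\mathcal X_t|+n\kappa^{-\delta/2})$. Since $\mathcal X_0$ is empty and $t_0=O(\log L)$, induction gives
$$|\mathcal X_t|\le(2CL^4)^t\,n\kappa^{-\delta/2}\le n\kappa^{-\delta/4}\qquad(t\le t_0).$$

**Step 3: The scores.** Set $\Gamma=\Gamma_{t_0}$. Form $\mathcal X$ by adding two kinds of blocks to $\mathcal X_{t_0}$:

- active blocks with $|\tilde g_j^{(r)}-\theta_j^*|>\delta$ for some $j\in B$ and $r<t_0$;
- null blocks with $\sum_{r<t_0}\|\tilde g_B^{(r)}\|^2>2(1+\delta)^2s^2L$.

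By Chernoff's bound, a null block is added with probability at most $C^{t_0}\kappa^{-1-\delta}$. Together with (15) and Markov's inequality, this gives $|\mathcal X|\le n\kappa^{-c}$ with high probability, for a sufficiently small $c$.

Part (d) holds by definition. Part (a) follows from (18), because every $|g^{(r)}|_B$ is within $\delta+1/L$ of $|\theta^*|_B$. Part (c) follows from (16) and (18), applied to the leaders outside $\mathcal X_{t_0}$.

For (b), apply the weighted AM–GM inequality to the numbers $|g^{(r)}|_B^2/\pi_{r,t_0}$. Since $|g^{(r)}|_B\le\|\tilde g_B^{(r)}\|/\sqrt b+1/L$, we obtain
$$U_B\le e^{-H_{t_0}/2}\Big(\sum_{r<t_0}|g^{(r)}|_B^2\Big)^{1/2}\le e^{-H_{t_0}/2}\Big((1+\delta)s\sqrt{2L/b}+\frac{\sqrt{t_0}}L\Big).$$
The right side tends to $(1+\delta)\theta_c<\theta_c+\varepsilon$. ∎

**Lemma 2 (A gap keeps widening).** *Let $\mu>6q/(q-1)$. Suppose that $K_{t+1}\le4K_t$ and $\rho_{t+1}\le(CK_t^6\rho_t)^q$. If $K_t$ exceeds a constant depending only on $C$, $q$ and $\mu$, then $K_{t+1}^\mu\rho_{t+1}\le(K_t^\mu\rho_t)^q$.*

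**Proof.** The left side is at most $4^\mu C^qK_t^{\mu+6q}\rho_t^q$, and $\mu+6q<\mu q$. ∎
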